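\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\numberwithin{equation}{section}

\title[Does a fixed cost make reinsurance irreversible?]{Does a Fixed Cost Make Reinsurance Irreversible?\\ An Iterated-Logarithm Law for Renegotiations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fixed transaction costs are the usual reason for modelling reinsurance as a once-and-for-all decision. We ask whether an insurer who minimizes discounted capital injections, and who may renegotiate by paying the fixed cost $K$ again, would in fact sign only once. In the diffusion approximation she would. In the Cram\'er-Lundberg model the answer depends on the contract with the largest discounted adjustment coefficient. If this contract leaves a positive net premium rate, then for all large $K$ every optimal policy signs infinitely many contracts, at surplus levels satisfying $x_{n+1}\sim\Gamma Kx_n^2$ with an explicit $\Gamma$. The number signed by time $t$ is almost surely $\log_2\log t+O(1)$, or $\log_2\log\log t+O(1)$ if the contract has negative mean profit. If the net premium rate is negative and $K$ is large, no second contract is signed. We also determine the loss caused by forbidding renegotiation. Its logarithm is of order $-K^3$ for exponential claims and $-K\log^2K$ for Pareto claims. The results cover proportional and excess-of-loss reinsurance.
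\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 91G05, 93E20, 60G40, 60G51.

\section{Introduction}

Negotiating a reinsurance treaty is expensive, and much of the expense does not depend on the amount of cover. For this reason a number of models let the insurer buy reinsurance once, against a fixed fee, and bind her to that treaty forever. Such a model contains two frictions, a fee and a ban on renegotiation, and the first is offered as the reason for the second. It is natural to ask whether the ban follows from the fee. \emph{If the insurer could sign again by paying again, would a large enough fee stop her?}

Fixed costs of reinsurance are studied in \cite{BC,EY,LZY}, and irreversible incremental purchases in \cite{YPW}. Our starting point is the work of Federico, Ferrari and Torrente \cite{FFT}, who minimize expected discounted capital injections in the diffusion approximation. They prove that the single contract should be signed when the surplus reaches a threshold, and that its retention depends neither on the fee nor on the surplus. By a result of Eisenberg and Schmidli \cite{ES09}, the same constant retention is optimal when changes are free. In that model the ban therefore costs nothing. In the Cram\'er-Lundberg model with free changes the optimal retention varies with the surplus \cite{ES11,HV}. For the ruin probability and light-tailed claims, it approaches the maximizer of the adjustment coefficient as the surplus grows (see Chapter 4 of \cite{Sch}, and \cite{HS,Wat} for that maximizer). Free changes at prescribed dates are treated in \cite{AKM,DW}. To our knowledge, how often an insurer changes her treaty when each change is costly has not been determined in this model.

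In this paper we keep the criterion, the fee and the general retention function of \cite{FFT}. We drop the diffusion approximation and allow any number of contracts. Let $b^*$ be the contract with the largest discounted adjustment coefficient, and suppose that its price is lower than the insurer's premium income. We find that \emph{arbitrarily large fees fail to make reinsurance irreversible}. For every sufficiently large $K$, each optimal policy signs infinitely many contracts, and they converge quadratically to $b^*$ without reaching it. Their number by time $t$ is $\log_2\log t+O(1)$ or $\log_2\log\log t+O(1)$, according to the sign of the mean profit under $b^*$ (Theorem \ref{th:main}). In the other direction, an arbitrarily small fee already limits that number to $\log_2\log t+O(1)$ on paths along which the surplus tends to infinity (Theorem \ref{th:any}). Finally, we compute the logarithmic asymptotics of the loss caused by the ban (Theorem \ref{th:cost}). The loss is positive but decays faster than exponentially in $K$, which gives quantitative support to one-contract models.

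The mechanism is as follows. Keeping the contract $b^*+\epsilon$ forever from a large surplus $y$ costs roughly $\exp(-Ry+h\epsilon^2y-\beta\epsilon)$ times a constant, where $R,h>0$. The term $\beta\epsilon$ comes from the overshoot of the surplus below zero. It vanishes for a diffusion, while we prove that $\beta>0$ for proportional and for excess-of-loss treaties. The best choice is therefore $\epsilon\approx\beta/(2hy)$, which has a slightly wrong exponent. Paying the fee multiplies the future cost by about $e^{RK}$. So the error becomes worth correcting when the surplus reaches $RK/(h\epsilon^2)$, which is of order $Ky^2$, and then the situation repeats. The work lies in showing that this picture survives when each choice anticipates all later ones.

Section \ref{sec:setting} sets up the model, and Section \ref{sec:sol} contains the results. Section \ref{sec:ex} verifies the hypotheses for the two classical treaties. The longer proofs are in the Appendix.

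\section{Problem Formulation}\label{sec:setting}

Claims $Z_1,Z_2,\dots$ arrive at the jump times $S_1<S_2<\dots$ of an independent Poisson process with rate $\lambda$. They are i.i.d.\ copies of a random variable $Z>0$ with mean $\mu<\infty$, and $\mathbb F=(\mathcal F_t)$ is the augmented filtration of the claims process. Under the contract $b\in[0,1]$ the insurer retains the part $r(z,b)$ of a claim $z$. As in \cite{FFT}, $r$ is continuous and nondecreasing in $b$, with $r(z,0)=0$ and $r(z,1)=z$. We write $r_b:=r(Z,b)$. The safety loadings of the insurer and of the reinsurer are $0<\eta<\theta$. The \emph{net premium rate} and the \emph{mean profit rate} are then
\[
c(b):=\lambda\big[(1+\theta)\E r_b-(\theta-\eta)\mu\big],\qquad m(b):=c(b)-\lambda\E r_b .
\]
Both are continuous and nondecreasing.

A \emph{policy} consists of stopping times $0=\tau_0\le\tau_1\le\tau_2\le\dots\le\infty$ with $\tau_n\to\infty$, and of $\mathcal F_{\tau_n}$-measurable contracts $b_n$, $n\ge1$. The contract in force on $(\tau_n,\tau_{n+1}]$ is $b(t):=b_n$, where $b_0$ is given. Each new contract costs $K>0$, paid from the surplus. With $N_t:=\#\{n\ge1:\tau_n\le t\}$, the surplus is
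\[
X_t=x+\int_0^tc(b(s))\,ds-\sum_{S_i\le t}r(Z_i,b(S_i))-KN_t+I_t ,
\]
where $I$ is the smallest nonnegative nondecreasing process keeping $X$ nonnegative, and $I_{0-}=0$. We denote by $x_n\ge0$ the surplus just before the $n$-th fee is paid, and we set $y_n:=x_n-K$. For a discount rate $\rho>0$, initial surplus $x\in\R$ and $b_0=b$, let
\begin{equation}\label{eq:V}
V(x,b):=\inf\ \E\int_{[0,\infty)}e^{-\rho t}\,dI_t ,
\end{equation}
where the infimum is over all policies. In our theorems the insurer starts without reinsurance, so $b_0=1$. The \emph{irreversible} value $U(x)\ge V(x,1)$ is the infimum over policies with $\tau_2=\infty$. The cost of keeping $b$ forever is denoted by $G_b(x)$.

Our hypotheses concern the convex functions
\[
\kappa_b(s):=\lambda\big(\E e^{sr_b}-1\big)-c(b)s .
\]
The positive root $R_b$ of $\kappa_b(s)=\rho$, when it exists, is the discounted adjustment coefficient. If $c(b)>0$ there is also a negative root $-\Phi_b$. When both exist we set
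\begin{equation}\label{eq:Cb}
C_b:=\frac{\rho\,(R_b+\Phi_b)}{R_b^2\,\Phi_b\,\kappa_b'(R_b)} .
\end{equation}
This is the constant in the Cram\'er-Lundberg approximation $G_b(x)\sim C_be^{-R_bx}$.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item There are $b^*\in(0,1)$ and $R>0$ such that $\kappa_{b^*}(R)=\rho<\kappa_b(R)\le\infty$ for all $b\ne b^*$.
\item For some $\bar s>R$, the map $b\mapsto\E e^{\bar sr_b}$ is finite and Lipschitz near $b^*$.
\item If $c(b^*)>0$, there are $h,\beta>0$ such that, as $b\to b^*$,
\[
\Delta_b:=R-R_b\sim h(b-b^*)^2,\qquad \log(C_b/C_{b^*})\sim-\beta(b-b^*).
\]
\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force throughout Section \ref{sec:sol}, and it is verified in Section \ref{sec:ex}. It allows $Z$ to be heavy-tailed. When $c(b^*)>0$ we put
\[
\Phi:=\Phi_{b^*},\qquad \Gamma:=\frac{4hR}{\beta^2}.
\]
The constant $\Gamma$ is unchanged by a smooth reparametrization of the contracts.

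\begin{remark}
In \cite{FFT} the role of $R_b$ is played by $-\gamma^-(b)$, and $G_b(x)=e^{-R_bx}/R_b$ exactly. The prefactor is then stationary at $b^*$, so $\beta=0$. Since keeping $b^*$ is optimal there even when changes are free \cite{ES09}, one has $U=V(\cdot,1)$ for every $K$.
\end{remark}

\section{Solution to the problem}\label{sec:sol}

We first reduce \eqref{eq:V} to a family of stopping problems. We then treat an arbitrary fee, a large fee, and the difference between $U$ and $V$.

\subsection{Reformulation of the problem}

Let $Y^b_t:=x+c(b)t-\sum_{S_i\le t}r(Z_i,b)$, and let $X^b$ be $Y^b$ reflected at zero. Set
\[
\sigma_D:=\inf\{t\ge0:Y^b_t<D\},\qquad T_a:=\inf\{t\ge0:X^b_t\ge a\},\qquad u_b(x):=\E_xe^{-\rho\sigma_0}.
\]
The cost of a policy equals $\E I_{\mathbf e}$, where $\mathbf e$ is an independent exponential time with rate $\rho$. Hence, for $x\ge0$,
\begin{equation}\label{eq:Lund}
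G_b(x)=\int_x^\infty u_b(w)\,dw,\qquad G_b(x)\le \frac{e^{-R_bx}}{R_b}.
\end{equation}
The inequality holds whenever $R_b$ exists, by optional stopping of $e^{-\rho t-R_bY^b_t}$. Define
\[
M(y):=\min_bV(y,b),\qquad G_*(y):=\min_bG_b(y),\qquad Q(x):=M(x-K),\qquad g_b:=G_b-Q .
\]
Thus $Q(x)$ is the value of renegotiating at once.

\begin{proposition}\label{pr:dpp}
\begin{enumerate}[(i)]
\item $V$ is nonincreasing in $x$ and nondecreasing in $K$. For $x<0$ we have $V(x,b)=V(0,b)-x$. Moreover,
\[
|V(x,b)-V(x',b')|\le|x-x'|+(2+\theta)\lambda\rho^{-1}|\E r_b-\E r_{b'}| .
\]
The same holds for $G_b(x)$.
\item For $x\ge0$, with reward zero on $\{\tau=\infty\}$,
\begin{equation}\label{eq:OS}
G_b(x)-V(x,b)=\sup_\tau\E_x\big[e^{-\rho\tau}g_b(X^b_\tau)\big].
\end{equation}
The same formula with $b=1$ and $G_*$ in place of $M$ gives $G_1-U$.
\item Optimal policies exist. Under each of them, a.s.\ on $\{\tau_n<\infty\}$ for $n\ge1$, we have $V(x_n,b_{n-1})=Q(x_n)$ and $b_n$ minimizes $V(y_n,\cdot)$. For $n\ge0$, the time $\tau_{n+1}-\tau_n$ is optimal in \eqref{eq:OS} with $b=b_n$, conditionally on $\mathcal F_{\tau_n}$.
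\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

When $c(b)>0$ we use the scale functions of $Y^b$. The function $W_b$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and satisfies $\int_0^\infty e^{sx}W_b(x)dx=1/(\kappa_b(s)-\rho)$ for $\operatorname{Re}s<-\Phi_b$. Let $\cZ_b(x):=1+\rho\int_0^xW_b(w)dw$. By \cite[Chapter 8]{Kyp}, for $x,w\ge0$ and $0\le y\le a$,
\begin{gather}
u_b(x)=\cZ_b(x)-\frac{\rho}{\Phi_b}W_b(x),\qquad \E_ye^{-\rho T_a}=\frac{\cZ_b(y)}{\cZ_b(a)},\label{eq:exit}\\
\int_0^\infty e^{-\rho t}\,\P_x(Y^b_t\in dw,\ t<\sigma_0)\,dt=\big(e^{-\Phi_bw}W_b(x)-W_b(x-w)\big)dw.\label{eq:res}
\end{gather}
A claim-free period of length $a/c(b)$ takes $X^b$ to the level $a$, so
\begin{equation}\label{eq:ET}
\E_yT_a\le \frac{a}{c(b)}\,e^{\lambda a/c(b)}<\infty .
\end{equation}
The next lemma is an instance of the ratio method of Beibel and Lerche \cite{BL}.

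\begin{lemma}\label{le:ratio}
Let $c(b)>0$, and let $g\le G_b$ be bounded and continuous on $[0,\infty)$ and positive somewhere. Let $k$ be the maximum of $g/\cZ_b$, and let $\Xi$ be the compact set on which it is attained.
\begin{enumerate}[(i)]
\item If $0\le y\le\max\Xi$, then $\sup_\tau\E_y[e^{-\rho\tau}g(X^b_\tau)]=k\cZ_b(y)$. Every optimal $\tau$ satisfies $\tau\le T_{\max\Xi}$ and $X^b_\tau\in\Xi$ a.s.
\item If $g(a)\ge\delta G_b(a)$ with $\delta\in(0,1)$, then $\max\Xi\le a+c(b)\rho^{-1}\log(1/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:exit} and the Markov property, $e^{-\rho t}\cZ_b(X^b_t)$ is a positive martingale. Therefore
\[
\E_y[e^{-\rho\tau}g(X^b_\tau)]\le k\,\E_y[e^{-\rho\tau}\cZ_b(X^b_\tau);\tau<\infty]\le k\cZ_b(y),
\]
with equality for $T:=T_{\max\Xi}$. If $\tau$ is optimal, the first equality gives $X^b_\tau\in\Xi$ on $\{\tau<\infty\}$. On $\{\tau>T\}$ we then have $e^{-\rho\tau}\cZ_b(X^b_\tau)1_{\{\tau<\infty\}}<e^{-\rho T}\cZ_b(X^b_T)$. The martingale has mean $\cZ_b(y)$ at $\tau\wedge T$, so the second equality forces $\tau\le T$.

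For (ii), let $\xi\in\Xi$ with $\xi>a$. Then $g(\xi)\le G_b(a)\le g(a)/\delta$. Hence $\delta\le\cZ_b(a)/\cZ_b(\xi)=\E_ae^{-\rho T_\xi}\le e^{-\rho(\xi-a)/c(b)}$.
\end{proof}

The obstacle in \eqref{eq:OS} involves the unknown function $M$. We control it through the following lower bounds, in which
\[
v(x,b):=e^{Rx}V(x,b).
\]

\begin{proposition}\label{pr:low}
\begin{enumerate}[(i)]
\item There is $\ell>0$, independent of $K$, such that $M(x)\ge\ell e^{-Rx}$ for $x\ge0$.
\item For each $\delta>0$ there is $L>0$ such that the following holds for all $K$, $b$, $D\ge0$ and $\gamma>0$. If $v(\cdot,b)\ge\gamma$ on $[D,D+L]$ and $e^{Rx}Q(x)\ge\gamma$ on $[D,\infty)$, then $v(\cdot,b)\ge\gamma/(1+\delta)$ on $[D,\infty)$.
\item For each $K$ and each neighbourhood $B$ of $b^*$,
\[
\liminf_{x\to\infty}\ \inf_{b\notin B}v(x,b)\ \ge\ \liminf_{x\to\infty}e^{Rx}Q(x).
\]
\end{enumerate}
\end{proposition}
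\begin{proof}See Appendix.\end{proof}

\subsection{Optimal renegotiation under an arbitrary fee}

The next result says that a contract signed at a high surplus is close to $b^*$, and that a contract close to $b^*$ is kept over a long range of surplus levels.

\begin{proposition}\label{pr:any}
Let $c(b^*)>0$ and fix $K>0$. There are $v_\infty,A\in(0,\infty)$ such that:
\begin{enumerate}[(i)]
\item as $x\to\infty$, both $v(x,b^*)$ and $e^{Rx}M(x)$ tend to $v_\infty$, while $v(x,b)\to e^{RK}v_\infty$ uniformly in $b$ outside any neighbourhood of $b^*$;
\item $V(x,b)<Q(x)$ whenever $x\ge A$ and $x(b-b^*)^2\le1/A$;
\item $V(x,b)>V(x,b^*)$ whenever $x|b-b^*|\ge A$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

In statements about $N_t$, the symbol $O(1)$ denotes a random quantity that is a.s.\ bounded as $t\to\infty$.

\begin{theorem}\label{th:any}
Let $c(b^*)>0$ and $K>0$. Under every optimal policy,
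\[
N_t\le\log_2\log t+O(1)\qquad\text{a.s.\ on }\{X_t\to\infty\}.
\]
If $m(b^*)>0$, the probability of this event tends to one as $x\to\infty$.
\end{theorem}
\begin{proof}
By Propositions \ref{pr:dpp}(iii) and \ref{pr:any},
\begin{equation}\label{eq:ladder}
y_n|b_n-b^*|<A,\qquad\text{and}\qquad x_{n+1}\ge y_n^2/A^3\quad\text{if }y_n>0\text{ and }x_{n+1}\ge A.
\end{equation}
Suppose that $X_t\to\infty$ and that all $\tau_n$ are finite. Then $x_n\to\infty$, and $\log x_{n+1}-2\log x_n$ is eventually bounded below. So $\liminf2^{-n}\log x_n>0$. Since $x_n\le x+c(1)\tau_n$, the bound follows.

If $m(b^*)>0$, choose $\gamma>0$ and a neighbourhood $B$ of $b^*$ on which $\kappa_b(\gamma)<0$. For $b\in B$ the process $Y^b$ tends to infinity, and it falls from $y$ below $y/2$ with probability at most $e^{-\gamma y/2}$. Call the period between $\tau_n$ and the next fee \emph{bad} if the surplus falls below $y_n/2$ during it, where $y_0:=x$. Let $x$ be large. Until a bad period occurs, we have $y_1\ge x/2-K$, and \eqref{eq:ladder} gives $b_n\in B$ and $y_{n+1}\ge2y_n$ for $n\ge1$. The probability that some period is bad is thus at most
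\[
\P_x\Big(\inf_tY^1_t<x/2\Big)+\sum_{n\ge1}\exp\big(-\gamma2^{n-2}(x/2-K)\big),
\]
which tends to zero because $m(1)>0$. If no period is bad, then $X_t\to\infty$ a.s.
\end{proof}

\subsection{Optimal renegotiation under a large fee}

Put $\gamma_K:=\min\{K/2,\ell e^{RK/2}\}$, and fix $K_1$ with $\gamma_{K_1}>1/R$.

\begin{lemma}\label{le:large}
\begin{enumerate}[(i)]
\item We have $e^{Rx}Q(x)\ge\gamma_K$ for $x\ge0$, and $V(\cdot,b^*)=G_{b^*}$ for $K\ge K_1$.
\item If $V(y,b)>V(y,b^*)$ for the fee $K_1$, then $G_b(y)\ge V(y,b)>G_{b^*}(y)$ for all $K\ge K_1$.
\item Given $\bar y\ge0$, for all large $K$ we have $g_b<0$ on $[0,K+\bar y]$ for every $b$. In particular, $y_n>\bar y$ at every signature of an optimal policy.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $Q\ge K/2$ on $[0,K/2]$, $Q\ge\ell$ on $[K/2,K]$, and $Q(x)\ge\ell e^{-R(x-K)}$ for $x\ge K$. This gives the first claim. For $K\ge K_1$, \eqref{eq:Lund} then yields $g_{b^*}<0$, and \eqref{eq:OS} completes (i). Item (ii) follows from (i) and monotonicity in $K$.

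By Dini's theorem, $\bar G:=\max_bG_b$ decreases to zero. Take $x'\ge0$ with $\bar G(x')<\ell e^{-R\bar y}$, and let $K>x'+\bar G(0)$. Then $Q\ge K-x'>\bar G$ on $[0,x']$, and $Q\ge M(\bar y)>\bar G$ on $[x',K+\bar y]$.
\end{proof}

\begin{proposition}\label{pr:large}
Let $c(b^*)>0$, and let $\hat b=\hat b(y)$ be any minimizer of $V(y,\cdot)$ or of $b\mapsto G_b(y)$. There is $K_2$ such that the following holds as $y\to\infty$, uniformly in $K\ge K_2$ and in the choice of $\hat b$:
\begin{enumerate}[(i)]
\item $y(\hat b-b^*)\to\beta/(2h)$;
\item $g_{\hat b}$ is positive somewhere, and every maximizer $\xi$ of $g_{\hat b}/\cZ_{\hat b}$ satisfies $\xi\sim\Gamma Ky^2$;
\item $\log\big(G_{\hat b}(y)-V(y,\hat b)\big)\sim-(R+\Phi)\Gamma Ky^2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{th:main}
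Let $c(b^*)\ne0$. There is $K_0$ such that the following holds for all $K\ge K_0$, all $x\ge0$ and every optimal policy.
\begin{enumerate}[(a)]
\item If $c(b^*)<0$, then $\tau_2=\infty$ a.s. Consequently $U(x)=V(x,1)$.
\item If $c(b^*)>0$, then almost surely all $\tau_n$ are finite, $x_n\to\infty$,
\begin{equation}\label{eq:rec}
x_{n+1}\sim\Gamma Kx_n^2,\qquad b_n-b^*\sim\frac{\beta}{2hx_n},
\end{equation}
and
\begin{equation}\label{eq:count}
N_t=\begin{cases}\log_2\log t+O(1)&\text{if }m(b^*)\ge0,\\ \log_2\log\log t+O(1)&\text{if }m(b^*)<0.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

In case (a) the insurer pays the reinsurer more than she collects in premiums, so her surplus never rises again after she has signed. Apart from the borderline $c(b^*)=0$, which we do not treat, this is the only case in which a large fee produces irreversibility. Part (b) also shows that the bound of Theorem \ref{th:any} is attained. We do not compute $K_0$, and for $K<K_0$ we claim only that upper bound.

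\subsection{The cost of irreversibility}

Define
\[
\hat y(K):=\min\{y\ge0:\ G_1(K+y)\ge e^{-Ry}\}.
\]
The proof of the next theorem shows that $\hat y(K)$ is finite and tends to infinity with $K$. It also shows that, for $x\le K$, the surplus left after the first signature is $\hat y(K)+O(1)$, with or without the ban.

\begin{theorem}\label{th:cost}
Let $c(b^*)>0$. As $K\to\infty$, uniformly in $x\in[0,K]$,
\[
\log\big(U(x)-V(x,1)\big)\sim-(R+\Phi)\,\Gamma\,K\,\hat y(K)^2 .
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Examples and Illustrations}\label{sec:ex}

The formulas for $b^*$ below are discounted versions of classical ones \cite{HS,Wat}. The main point is that $\beta>0$ holds without any further condition on the claims.

\subsection{Proportional reinsurance}

Here $r(z,b)=bz$.

\begin{proposition}\label{pr:prop}
Suppose that $\E[Ze^{s_0Z}]=(1+\theta)\mu$ for some $s_0>0$ in the interior of $\{s:\E e^{sZ}<\infty\}$. Set
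\[
R:=\frac{\rho/\lambda+1+(1+\theta)\mu s_0-\E e^{s_0Z}}{(\theta-\eta)\mu},\qquad b^*:=\frac{s_0}{R}.
\]
If $b^*<1$, then Assumption \ref{ass} holds, with $h=R^2\,\E[Z^2e^{s_0Z}]/(2(\theta-\eta)\mu)$ and with $\beta$ given by \eqref{eq:beta}.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

For exponential claims, \eqref{eq:Cb} reduces to $C_b=(1-b\mu R_b)/R_b$. With $w:=\sqrt{1+\theta}$ we obtain
\[
R=\frac{\rho/\lambda+(w-1)^2}{(\theta-\eta)\mu},\qquad b^*=\frac{w-1}{w\mu R},\qquad \beta=w\mu R,\qquad \Gamma=\frac{4wR}{(\theta-\eta)\mu}.
\]
Provided $b^*<1$, the three regimes of Theorem \ref{th:main} depend only on $\theta$ and $\rho/\lambda$. The last column below uses the values $\theta=0.5$, $\eta=0.3$, $\rho=0.04$ of \cite{FFT}, for which $b^*<1$ at every $\lambda$. Its thresholds are rounded.
\[
\begin{array}{l|l|l}
\text{condition}&N_t\text{ for large }K&\text{claim frequency}\\ \hline
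\rho/\lambda>w-1&\text{at most }1&\lambda<0.178\\
(w-1)^2/w<\rho/\lambda<w-1&\log_2\log\log t+O(1)&0.178<\lambda<0.970\\
\rho/\lambda\le(w-1)^2/w&\log_2\log t+O(1)&\lambda\ge0.970
\end{array}
\]
The benchmark $\lambda=0.05$ of \cite{FFT} lies in the first row. One expected claim per unit of time already puts the insurer in the last.

\subsection{Excess-of-loss reinsurance}

Here $r(z,b)=z\wedge d$ with $d=b/(1-b)$. We use $d$ as the parameter and write $\bar F(z):=\P(Z>z)$.

\begin{proposition}\label{pr:xl}
Suppose that $\bar F$ is continuous and strictly positive. Then the equation
\[
\lambda R\Big[(\theta-\eta)\mu-\int_0^\infty\big(1+\theta-e^{Rz}\big)^+\bar F(z)\,dz\Big]=\rho
\]
has a unique root $R>0$. Assumption \ref{ass} holds with $d^*=\log(1+\theta)/R$, with $h=\lambda R^2(1+\theta)\bar F(d^*)/(2\kappa_{d^*}'(R))$, and with $\beta$ given by \eqref{eq:beta}.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

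\subsection{Comparison of exponential and Pareto claims}

Let $c(b^*)>0$. For exponential claims $G_1$ is a multiple of $e^{-R_1x}$, so $\hat y(K)=R_1K/(R-R_1)+O(1)$. Under either treaty, Theorem \ref{th:cost} gives
\[
\log\big(U(x)-V(x,1)\big)\sim-(R+\Phi)\,\Gamma\Big(\frac{R_1}{R-R_1}\Big)^2K^3 .
\]

Now let $Z$ be Pareto with tail index $\nu>1$, under excess-of-loss reinsurance. The largest uninsured loss before $\mathbf e$ is at most the sum of the claims up to $\mathbf e$, which has all moments of order less than $\nu$. It is at least $Z_1-c(1)$ on $\{S_1\le1\wedge\mathbf e\}$. Hence $G_1(x)=x^{1-\nu+o(1)}$ and $\hat y(K)\sim(\nu-1)R^{-1}\log K$. Therefore
\[
\log\big(U(x)-V(x,1)\big)\sim-(R+\Phi)\,\Gamma\Big(\frac{\nu-1}{R}\Big)^2K\log^2K .
\]
The ban matters more under heavy tails. The insurer then signs with little capital to spare, so her first contract is further from $b^*$ and is replaced at a lower surplus.

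\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Proof of Proposition \ref{pr:dpp}}
\begin{proof}
Fix a policy, viewed as a functional of the claims. The process $I_t$ is the running supremum of the negative part of the surplus without injections. So the monotonicity and the Lipschitz bound in (i) hold for the cost $\E I_{\mathbf e}$ of each policy, as does the formula for $x<0$. Item (i) follows.

Since the Lipschitz bound is uniform over policies, $\varepsilon$-optimal continuations can be chosen from a countable family. The strong Markov property at $\tau_1$ then gives
\[
V(x,b)=\inf_\tau\E_x\Big[\int_{[0,\tau]}e^{-\rho t}dI^b_t+e^{-\rho\tau}Q(X^b_\tau)\Big],
\]
where $I^b:=X^b-Y^b$. With $G_b$ in place of $Q$, the expectation equals $G_b(x)$ for every $\tau$. Subtracting yields \eqref{eq:OS}. The argument for $U$ is the same.

The reward in \eqref{eq:OS} is bounded and continuous, and $X^b$ is a Feller process. By the general theory of optimal stopping \cite[Chapter I]{PS}, the discounted value process is a supermartingale, and it is a martingale up to any optimal time. Optimal times stop only in $\{V(\cdot,b)=Q\}$, and the first entry time $\tau^b$ of this set is optimal.

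Concatenate these entry times with a Borel selection of minimizers of $V(y,\cdot)$. By induction, the expected discounted injections up to and including the $n$-th fee are at most $V(x,b)$. On $\{\tau_n\le t\}$ these injections amount to at least $Kn-x-c(1)t$. So $\tau_n\to\infty$, and the policy is optimal.

Conversely, for any policy consider the expected discounted injections before the $n$-th fee plus $\E[e^{-\rho\tau_n}V(y_n,b_n)]$. This quantity is nondecreasing in $n$, at least $V(x,b)$, and at most the cost of the policy. For an optimal policy it is therefore constant, which gives (iii).
\end{proof}

\section*{Proof of Proposition \ref{pr:low}}
\begin{proof}
{\bf Step 1: a comparison principle.} The function $G_b-V(\cdot,b)$ is constant on $(-\infty,0]$, and $e^{-\rho t}G_b(Y^b_t)$ is a uniformly integrable martingale up to $\sigma_0$. The martingale properties just recalled thus give, for $x\ge D\ge0$,
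\begin{equation}\label{eq:H}
V(x,b)=\E_x\big[e^{-\rho(\tau^b\wedge\sigma_D)}V(Y^b_{\tau^b\wedge\sigma_D},b)\big]\le\E_x\big[e^{-\rho\sigma_D}V(Y^b_{\sigma_D},b)\big]=:H^D_b(x).
\end{equation}
Let $\cL_b\phi(x):=c(b)\phi'(x)+\lambda\E[\phi(x-r_b)-\phi(x)]$. Let $\phi$ be bounded on $\R$, and continuous and piecewise $C^1$ on $[D,\infty)$. Dynkin's formula and \eqref{eq:H} show that $\phi\le V(\cdot,b)$ everywhere, provided
\begin{equation}\label{eq:comp}
\phi\le V(\cdot,b)\text{ on }(-\infty,D],\qquad \phi\le Q\ \text{ and }\ (\cL_b-\rho)\phi\ge0\text{ on }[D,\infty).
\end{equation}

{\bf Step 2: a common subsolution.} For each open neighbourhood $B$ of $b^*$ there are $L_B,\varepsilon_B>0$ with
\begin{equation}\label{eq:trunc}
\lambda\big(\E[e^{Rr_b};r_b<L_B]-1\big)-c(b)R\ge\rho+\varepsilon_B,\qquad b\notin B.
\end{equation}
Indeed, the left side is lower semicontinuous in $b$ and increases to $\kappa_b(R)>\rho$ as $L_B\to\infty$, and $[0,1]\setminus B$ is compact. As a function of the exponent, the left side is convex and nonpositive at zero. So \eqref{eq:trunc} remains true with $\bar s$ in place of $R$.

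Let $\psi_\delta(x):=(e^{-Rx}+\delta e^{-\bar sx})1_{\{x\ge0\}}$. Take $B=[0,\bar b)$, where $\bar b>b^*$ and $\E e^{\bar sr_{\bar b}}<\infty$. For $b\notin B$, \eqref{eq:trunc} gives $(\cL_b-\rho)\psi_\delta\ge0$ on $[L_B,\infty)$. For $b\in B$ we have $\kappa_b(R)\ge\rho$, and $\kappa_b(\bar s)\ge\rho\bar s/R$ by convexity. Hence, for $x>0$,
\[
(\cL_b-\rho)\psi_\delta(x)\ge e^{-\bar sx}\Big(\delta\rho(\bar s/R-1)-\lambda(1+\delta)\E[e^{\bar sr_{\bar b}};r_{\bar b}>x]\Big).
\]
Thus there is $L=L(\delta)>0$ such that $(\cL_b-\rho)\psi_\delta\ge0$ on $[L,\infty)$ for all $b\in[0,1]$.

{\bf Step 3: conclusion.} For (i), take $\phi(x):=\psi_1((x+L)^+)/(R+\bar s)$. This function is bounded, nonincreasing and $1$-Lipschitz, and $(\cL_b-\rho)\phi\ge0$ on $[0,\infty)$ for all $b$. A fee can only increase $\phi(X)$, and an injection lowers it by at most the amount injected. So $e^{-\rho t}\phi(X_t)+\int_{[0,t]}e^{-\rho s}dI_s$ is a submartingale under any policy of finite cost. Hence $M\ge\phi$ on $[0,\infty)$.

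For (ii), apply \eqref{eq:comp} at the level $D+L$ to $\phi(x):=\gamma e^{-RD}\psi_\delta(x-D)/(1+\delta)$.

For (iii), we may take $B$ open. Let $0<\gamma<\liminf e^{Rx}Q(x)$, and choose $D\ge L_B$ with $e^{Rx}Q(x)\ge\gamma$ on $[D,\infty)$. Set
\[
\phi(x):=e^{-Rx}\min\{\gamma,\ell e^{\delta(x-D)}\}1_{\{x\ge0\}} .
\]
For $x\ge D$ and $b\notin B$, \eqref{eq:trunc} gives
\[
(\cL_b-\rho)\phi(x)\ge\phi(x)\big(\varepsilon_B-\delta|c(b)|-\lambda e^{RL_B}(1-e^{-\delta L_B})\big).
\]
This is nonnegative for a small $\delta>0$ that does not depend on $b$. The other conditions in \eqref{eq:comp} hold by (i) and the choice of $D$. So $V(\cdot,b)\ge\phi$ for all $b\notin B$.
\end{proof}

\section*{Proof of Proposition \ref{pr:any}}
\begin{proof}
All $O$-terms below are uniform for $b$ near $b^*$.

{\bf Step 1: uniform Cram\'er-Lundberg expansions.} For fixed $b$ the leading terms below are classical \cite{GS}. We need error bounds that are uniform in $b$.

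The only zeros of $\kappa_{b^*}-\rho$ in $\operatorname{Re}s\le R$ are the simple zeros $-\Phi$ and $R$. There are none in $\operatorname{Re}s<-\Phi$, where the transform of $W_{b^*}$ converges. In the remaining strip, $\operatorname{Re}\kappa_{b^*}(s)\le\kappa_{b^*}(\operatorname{Re}s)\le\rho$. Equality forces $\operatorname{Re}s\in\{-\Phi,R\}$ and $e^{ir_{b^*}\operatorname{Im}s}=1$ a.s. Then $\operatorname{Im}\kappa_{b^*}(s)=-c(b^*)\operatorname{Im}s$, so a zero must be real.

On $\operatorname{Re}s\le\bar s$ we have $\kappa_b(s)=-c(b)s+O(1)$, so the zeros there lie in a fixed disc. By Rouch\'e's theorem there is $s_1\in(R,\bar s)$ such that, for $b$ near $b^*$, the only zeros in $\operatorname{Re}s\le s_1$ are $-\Phi_b$ and $R_b$, and $|\kappa_b-\rho|$ is uniformly bounded below on $\operatorname{Re}s=s_1$. The function $W_b(x)-e^{-\bar sx}/c(b)$ has the transform
\[
\frac1{\kappa_b(s)-\rho}-\frac1{c(b)(\bar s-s)}=O(|s|^{-2}),\qquad |s|\to\infty,\ \operatorname{Re}s\le s_1 .
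\]
Inverting it and moving the contour to $\operatorname{Re}s=s_1$, we get
\begin{equation}\label{eq:W}
W_b(x)=\frac{e^{\Phi_bx}}{|\kappa_b'(-\Phi_b)|}-\frac{e^{-R_bx}}{\kappa_b'(R_b)}+O(e^{-s_1x}),\qquad x\ge0.
\end{equation}
Put $\alpha:=\min\{s_1-R,R/2\}$. Insert \eqref{eq:W} in \eqref{eq:exit}. The growing terms cancel, and the constant term vanishes because $u_b(\infty)=0$. With \eqref{eq:Lund} we find
\begin{equation}\label{eq:G}
G_b(x)=e^{-R_bx}\big(C_b+O(e^{-\alpha x})\big),\qquad \log\cZ_b(x)=\Phi_bx+O(1).
\end{equation}

Now fix $D\ge0$, and let $\omega(w):=\E[V(D+w-r_b,b);r_b>w]$. Since $V$ grows linearly at $-\infty$, we have $\omega(w)=O(e^{-\bar sw})$. By \eqref{eq:res} and the compensation formula,
\[
H^D_b(D+x)=\lambda\int_0^\infty\big(e^{-\Phi_bw}W_b(x)-W_b(x-w)\big)\omega(w)\,dw .
\]
The kernel equals $e^{-R_bx}(e^{R_bw}-e^{-\Phi_bw})/\kappa_b'(R_b)+O(e^{s_1(w-x)})$. For $w\le x$ this follows from \eqref{eq:W}. For $w>x$, both the kernel and the main term are $O(e^{s_1(w-x)})$. Hence, for $x\ge D$,
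\begin{equation}\label{eq:Hexp}
H^D_b(x)=e^{-R_bx}\big(C^D_b+O(e^{-\alpha x})\big),
\end{equation}
where
\[
C^D_b:=\frac{\lambda e^{R_bD}}{\kappa_b'(R_b)}\,\E\int_0^{r_b}\big(e^{R_bw}-e^{-\Phi_bw}\big)V(D+w-r_b,b)\,dw .
\]
Since $r_b$ is monotone in $b$, Assumption \ref{ass}(ii) makes $\E f(r_b)$ Lipschitz near $b^*$ whenever $f'(y)=O(e^{\bar sy})$. So $R_b$, $\Phi_b$, $\kappa'_b(R_b)$ and $V(x,b)$ are Lipschitz in $b$, and therefore so is $C^D_b$.

{\bf Step 2: proof of (i).} Write $r=r_{b^*}$. The substitution $w=r-z$ gives
\[
C^D_{b^*}=\int_0^\infty v(D-z,b^*)\pi(z)\,dz,\qquad \pi(z):=\frac{\lambda\,\E\big[e^{Rr}\big(1-e^{-(R+\Phi)(r-z)^+}\big)\big]}{\kappa_{b^*}'(R)} .
\]
The identity $\kappa_{b^*}(R)=\kappa_{b^*}(-\Phi)$ shows that $\pi$ has total mass one. Also, $\pi$ is positive near zero.

The function $v(\cdot,b^*)$ is bounded on $\R$. Let $v_\infty:=\limsup_{x\to\infty}v(x,b^*)\ge\ell$. By \eqref{eq:H} and \eqref{eq:Hexp}, $v_\infty\le C^D_{b^*}$ for every $D$. Fix $\delta>0$ and put $p:=\int_0^\delta\pi>0$. Monotonicity of $V$ gives $v(D-z,b^*)\le e^{R\delta}v(D-\delta,b^*)$ for $z\le\delta$. Letting $D\to\infty$ and using Fatou's lemma on $\{z>\delta\}$, we obtain
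\[
v_\infty\le p\,e^{R\delta}\liminf_{x\to\infty}v(x,b^*)+(1-p)v_\infty .
\]
As $\delta$ is arbitrary, $v(x,b^*)\to v_\infty$.

Next let $0<\gamma<v_\infty$ and $\delta>0$, and choose $D$ with $v(\cdot,b^*)>\gamma$ on $[D,\infty)$. By continuity, $v(\cdot,b)\ge\gamma$ on $[D,D+L(\delta)]$ for $b$ in a neighbourhood $B$ of $b^*$. Recall that $Q\ge V(\cdot,b^*)$. Proposition \ref{pr:low}(ii) for $b\in B$ and Proposition \ref{pr:low}(iii) for $b\notin B$ give $\liminf e^{Rx}M(x)\ge\gamma/(1+\delta)$. Thus $e^{Rx}M(x)\to v_\infty$, and $e^{Rx}Q(x)\to e^{RK}v_\infty$. The last claim in (i) follows from $V\le Q$ and Proposition \ref{pr:low}(iii).

{\bf Step 3: proof of (ii).} Put $q:=RK$, $\epsilon:=b-b^*$ and $a_b:=q/(2\Delta_b)\in(0,\infty]$. Fix $D$ such that
\[
v(x,b^*)<e^{3q/4}v_\infty\le e^{Rx}Q(x),\qquad x\ge D.
\]
Then $\tau^{b^*}\ge\sigma_D$. So $V(\cdot,b^*)=H^D_{b^*}$ on $[D,\infty)$ and $C^D_{b^*}=v_\infty$. By Step 1,
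\begin{equation}\label{eq:Hb}
e^{Rx}H^D_b(x)=e^{\Delta_bx}\big(v_\infty+O(|\epsilon|)+O(e^{-\alpha x})\big).
\end{equation}
Hence there is $D'\ge D$ such that $V(\cdot,b)\le H^D_b<Q$ on $[D',a_b]$ for all $b$ near $b^*$. On $[D,D']$ we have $V(\cdot,b)<Q$ for $b$ near $b^*$ by continuity. Since $a_b\sim q/(2h\epsilon^2)$, and the conditions in (ii) force $|\epsilon|\le1/A$, item (ii) holds for all large $A$.

{\bf Step 4: proof of (iii).} By (i), it suffices to consider $b\ne b^*$ in a small neighbourhood of $b^*$. Note that $x|\epsilon|\ge A$ implies $x\ge A$. On $\{\tau^b<\sigma_D\}$, Step 3 gives $Y^b_{\tau^b}\ge a_b$. So \eqref{eq:H} and the strong Markov property yield
\[
0\le H^D_b(x)-V(x,b)\le\sup_{w\ge a_b}H^D_b(w)=O(e^{-R_ba_b}).
\]
For $D\le x\le a_b/2$, it follows that $v(x,b)$ also equals the right side of \eqref{eq:Hb}. In this range, for some constant $C$,
\[
\log\frac{v(x,b)}{v(x,b^*)}\ge\frac h2\epsilon^2x-C|\epsilon|-Ce^{-\alpha x}>0,
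\]
whenever $x|\epsilon|\ge A$ and $A$ is large.

It remains to treat $x>a_b/2$. Take $L$ from Proposition \ref{pr:low}(ii) with $1+\delta=e^{q/10}$. On $[a_b/2-L,a_b/2]$ the same expansion shows that $v(\cdot,b)\to e^{q/4}v_\infty$ uniformly as $b\to b^*$. Apply that proposition with $\gamma=e^{q/5}v_\infty$. For $b$ near $b^*$ and $x\ge a_b/2$ we get $v(x,b)\ge e^{q/10}v_\infty>v(x,b^*)$.
\end{proof}

\section*{Proof of Proposition \ref{pr:large}}
\begin{proof}
{\bf Step 1: the retention.} Choose $K_2\ge K_1$ so that, for $K\ge K_2$, Lemma \ref{le:large}(iii) holds with $\bar y=0$ and $R_bK+\log(\ell R_b)\ge1$ for $b$ near $b^*$. As $\ell R\le1$, this also gives $R_bK\ge1$. If $g_b(x)\ge0$, then $x>K$ and $e^{-R_bx}/R_b\ge\ell e^{-R(x-K)}$. Therefore
\begin{equation}\label{eq:far}
g_b(x)\ge0\quad\Longrightarrow\quad x-K\ge1/\Delta_b .
\end{equation}
By \eqref{eq:OS} and \eqref{eq:Lund}, it follows that $0\le G_b-V(\cdot,b)\le e^{-R_b/\Delta_b}/R_b$.

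Let $A>\beta/h$ be a constant from Proposition \ref{pr:any} for the fee $K_1$. By Lemma \ref{le:large}(ii), $\hat b=b^*+t/y$ with $|t|\le A$. For any $b$ of this form, the last bound is $O(e^{-\delta y^2})$ for some $\delta>0$. So \eqref{eq:G} and Assumption \ref{ass}(iii) give
\[
y\log\frac{G_b(y)}{G_{b^*}(y)}\to ht^2-\beta t,\qquad y\log\frac{V(y,b)}{G_{b^*}(y)}\to ht^2-\beta t,
\]
uniformly in $|t|\le A$ and $K\ge K_2$. The limit has the unique minimizer $\beta/(2h)$, which proves (i). We also get $e^{Ry}M(y)\to C_{b^*}$, uniformly in $K\ge K_2$.

{\bf Step 2: the next threshold.} Let $b\to b^*$ with $b\ne b^*$. By Step 1 and \eqref{eq:G},
\[
\frac{Q(x)}{G_b(x)}=e^{RK-\Delta_bx}\,(1+o(1)),
\]
uniformly in $x\ge K+1/\Delta_b$ and $K\ge K_2$. Together with \eqref{eq:far}, this shows that $g_b(x)\ge0$ implies $\Delta_bx\ge RK-o(1)$.

Fix $\delta>0$ and let $a:=(RK+\delta)/\Delta_b$. Then $a\ge K+1/\Delta_b$, so $g_b(a)\ge(1-e^{-\delta/2})G_b(a)$ for $b$ near $b^*$. By Lemma \ref{le:ratio}(ii), every maximizer $\xi$ of $g_b/\cZ_b$ satisfies $\Delta_b\xi\le RK+\delta+o(1)$. Since $\delta$ is arbitrary, $\xi\sim RK/\Delta_b$.

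The maximum $k_b$ lies between $(1-e^{-\delta/2})G_b(a)/\cZ_b(a)$ and $G_b(\xi)/\cZ_b(\xi)$. So $\log k_b\sim-(R+\Phi)RK/\Delta_b$ by \eqref{eq:G}.

For $b=\hat b$, item (i) gives $RK/\Delta_b\sim\Gamma Ky^2$, which proves (ii). In particular $y\le\xi$ for large $y$, and Lemma \ref{le:ratio}(i) yields $G_b(y)-V(y,b)=k_b\cZ_b(y)$. As $\log\cZ_b(y)=O(y)$, item (iii) follows.
\end{proof}

\section*{Proof of Theorem \ref{th:main}}
\begin{proof}
{\bf Step 1: the case $c(b^*)<0$.} Let $B$ be a neighbourhood of $b^*$ on which $c<0$. Apply Proposition \ref{pr:low}(iii) with the fee $K_1$, and then Lemma \ref{le:large}(i) and (ii). This gives $\bar y$ such that all minimizers of $V(y,\cdot)$ lie in $B$ when $y\ge\bar y$ and $K\ge K_1$. For large $K$, Lemma \ref{le:large}(iii) then gives $b_1\in B$ on $\{\tau_1<\infty\}$, so the surplus does not increase under $b_1$.

On $\{\tau_2<\infty\}$ we would thus have $K<x_2\le y_1$ and $V(x_2,b_1)=Q(x_2)\ge\gamma_Ke^{-Rx_2}$. Let $L=L(1)$ and $K\ge L$. By monotonicity, $v(\cdot,b_1)\ge\gamma_Ke^{-RL}$ on $[x_2-L,x_2]$. Proposition \ref{pr:low}(ii) gives $v(y_1,b_1)\ge\gamma_Ke^{-RL}/2$. For large $K$ this contradicts $v(y_1,b_1)=e^{Ry_1}M(y_1)\le1/R$. This proves (a). From now on $c(b^*)>0$.

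{\bf Step 2: a first contract is signed.} Take $B$ with $1\notin B$ in \eqref{eq:trunc}. Start without reinsurance from a level $a>L_B$, let $\tau$ be optimal in \eqref{eq:OS}, and put $\zeta:=\tau\wedge S_1\wedge1$. The function $\phi(w):=e^{-Rw}1_{\{w\ge a-L_B\}}$ satisfies $(\cL_1-\rho)\phi\ge\varepsilon_B\phi$ on $[a,\infty)$. Before $\zeta$ the surplus equals $a+c(1)t$. So Dynkin's formula gives
\[
\E_a[e^{-\rho\zeta}\phi(Y^1_\zeta)]\ge e^{-Ra}\big(1+\varepsilon_Be^{-\rho-Rc(1)}\E_a\zeta\big).
\]
On the other hand, $V(a,1)=\E_a[e^{-\rho\zeta}V(Y^1_\zeta,1)]$, and $v(\cdot,1)$ has a finite positive limit by Proposition \ref{pr:any}(i). Hence $\E_a\zeta\to0$ as $a\to\infty$, uniformly over optimal $\tau$. Since $\zeta=S_1\wedge1$ on $\{\tau=\infty\}$, also $\P_a(\tau=\infty)\to0$ uniformly.

The process $X^1$ reaches every level $a\ge x$, and on $\{\tau_1\ge T_a\}$ the remaining stopping rule is optimal from $a$. Letting $a\to\infty$ shows that $\tau_1<\infty$ a.s.

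{\bf Step 3: every contract is replaced.} For $y>0$ set $\underline a(y):=\frac12\Gamma Ky^2$ and $\overline a(y):=2\Gamma Ky^2$. By Proposition \ref{pr:large} there is $\bar y\ge1$ such that, for $y\ge\bar y$, $K\ge K_2$ and every minimizer $b$ of $V(y,\cdot)$, we have $b>b^*$ and
\[
K+2y\le\underline a(y)\le\xi\le\overline a(y)\qquad\text{for all maximizers $\xi$ of }g_b/\cZ_b .
\]
Choose $K_0\ge K_2$ according to Lemma \ref{le:large}(iii) for this $\bar y$. If $\tau_n<\infty$, then $y_n>\bar y$. Proposition \ref{pr:dpp}(iii) and Lemma \ref{le:ratio}(i) show that $x_{n+1}$ is one of these maximizers and that
\begin{equation}\label{eq:sand}
T_{\underline a(y_n)}\le\tau_{n+1}-\tau_n\le T_{\overline a(y_n)}<\infty .
\end{equation}
Here the passage times refer to $X^{b_n}$ started from $y_n$ at time $\tau_n$.

By induction all $\tau_n$ are finite and $y_{n+1}\ge2y_n$. Now \eqref{eq:rec} follows from Proposition \ref{pr:large}. It implies $\log(\Gamma Kx_{n+1})=2\log(\Gamma Kx_n)+o(1)$. As $x_n\to\infty$, the sequence $2^{-n}\log x_n$ converges to a limit in $(0,\infty)$.

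{\bf Step 4: the count for $m(b^*)\ge0$.} Let $f(x):=(x^+)^2+x^+$. For $b\ge b^*$ and $x\ge0$,
\[
\cL_bf(x)=(2x+1)\big(m(b)+\lambda\E(r_b-x)^+\big)+\lambda\E(r_b\wedge x)^2\ge\lambda\,\E\min\{r_{b^*}/2,\ r_{b^*}^2/4\}>0 .
\]
Hence $\E_yT_a\le Ca^2$ for $a\ge1$, uniformly in $b\ge b^*$. By \eqref{eq:sand}, Markov's inequality and the Borel-Cantelli lemma, $\tau_{n+1}-\tau_n\le\overline a(y_n)^3$ eventually. Also $\tau_n\ge(x_n-x)/c(1)$. So $\log\tau_n$ is a.s.\ of exact order $\log x_n$, and thus of exact order $2^n$. This is the first case of \eqref{eq:count}.

{\bf Step 5: the count for $m(b^*)<0$.} There is $\gamma>0$ with $\kappa_b(-\gamma)\le0$ for $b$ near $b^*$. For $f(x):=e^{\gamma x^+}$ we then have $\cL_bf\le\lambda$ on $[0,\infty)$. Therefore $e^{\gamma a}\P_y(T_a\le t)\le e^{\gamma y}+\lambda t$, and
\[
\P_y\big(T_a\le e^{\gamma a/2}\big)\le(1+\lambda)e^{-\gamma a/2},\qquad y\le a/2 .
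\]
Use this for the lower bound in \eqref{eq:sand}, and use \eqref{eq:ET} with Markov's inequality for the upper bound. By the Borel-Cantelli lemma, $\log(\tau_{n+1}-\tau_n)$ is a.s.\ of exact order $x_{n+1}$. So $\log\log\tau_n\sim\log x_n$, which gives the second case of \eqref{eq:count}.
\end{proof}

\section*{Proof of Theorem \ref{th:cost}}
\begin{proof}
{\bf Step 1: the first threshold.} The function $e^{Rz}u_1(z)$ is unbounded. Otherwise the largest uninsured loss before $\mathbf e$ would have exponential moments of every order $s<R$. This would give $\kappa_1(s)<\rho$ for $0<s<R$, and so $\kappa_1(R)\le\rho$, contrary to Assumption \ref{ass}(i). Fix $z$ with $e^{Rz}u_1(z)\ge\max\{1/\ell,2/R\}$.

By the strong Markov property, $u_1(w+w')\ge u_1(w)u_1(w')$. Thus $f(y):=e^{Ry}G_1(K+y)$ satisfies
\begin{equation}\label{eq:super}
f(y+w)\ge e^{Rw}u_1(w)f(y),\qquad y,w\ge0.
\end{equation}
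In particular $\hat y=\hat y(K)$ is finite. It tends to infinity with $K$, because $e^{-R\hat y}\le G_1(K)$.

Consider the rewards $g^U:=G_1-G_*(\cdot-K)$ and $g^V:=g_1\ge g^U$. Let $a:=K+\hat y+z$. By \eqref{eq:super}, $f(a-K)\ge2/R$, and so $g^U(a)\ge G_1(a)/2$ by \eqref{eq:Lund}. Let $\xi$ be a maximizer $\xi^U$ of $g^U/\cZ_1$ or a maximizer $\xi^V$ of $g^V/\cZ_1$. Lemma \ref{le:ratio}(ii) gives $\xi\le a+O(1)$.

Moreover $g^V(\xi)>0$. For large $K$ this implies $\xi>K$ and $f(\xi-K)\ge\ell$. By \eqref{eq:super}, $\hat y\le\xi-K+z$. Hence both maximizers equal $K+\hat y+O(1)$.

{\bf Step 2: the difference of the values.} Let $\mathcal E:=G_*-M$. Then $\mathcal E(y)\ge G_b(y)-V(y,b)$ if $b$ minimizes $G_b(y)$, and the reverse inequality holds if $b$ minimizes $V(y,b)$. So Proposition \ref{pr:large}(iii) gives $\log\mathcal E(y)\sim-(R+\Phi)\Gamma Ky^2$, uniformly in $K\ge K_2$.

For $x\le K$, Lemma \ref{le:ratio}(i) gives
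\[
U(x)-V(x,1)=\cZ_1(x)\big(\max g^V/\cZ_1-\max g^U/\cZ_1\big).
\]
Since $g^V-g^U=\mathcal E(\cdot-K)$, it follows that
\[
\frac{\cZ_1(x)}{\cZ_1(\xi^U)}\,\mathcal E(\xi^U-K)\le U(x)-V(x,1)\le\frac{\cZ_1(x)}{\cZ_1(\xi^V)}\,\mathcal E(\xi^V-K).
\]
By \eqref{eq:exit}, each ratio lies between $e^{-(\lambda+\rho)\xi/c(1)}$ and $1$. Its logarithm is therefore $O(K+\hat y)=o(K\hat y^2)$. Step 1 completes the proof.
\end{proof}

\section*{Proof of Propositions \ref{pr:prop} and \ref{pr:xl}}
\begin{proof}
{\bf Step 1: the optimal exponent.} In the proportional case,
\[
\kappa_b(s)=\lambda\chi(bs)+\lambda(\theta-\eta)\mu s,\qquad \chi(t):=\E e^{tZ}-1-(1+\theta)\mu t .
\]
The function $\chi$ is strictly convex, with a negative minimum at $s_0$. This gives $R>0$ and Assumption \ref{ass}(i) and (ii). It also gives $\kappa'_{b^*}(R)=\lambda(\theta-\eta)\mu$ and $\kappa_b(R)-\rho\sim\frac12\lambda R^2\chi''(s_0)(b-b^*)^2$.

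In the excess-of-loss case,
\[
\kappa_d(s)=\lambda s\Big[(\theta-\eta)\mu+\int_0^d(e^{sz}-1-\theta)\bar F(z)\,dz\Big].
\]
For $s>0$ its unique minimizer over $d\in[0,\infty]$ is $\log(1+\theta)/s$. The minimal bracket increases continuously in $s$ from $-\eta\mu$ to $(\theta-\eta)\mu$. This gives the existence and uniqueness of $R$, and Assumption \ref{ass}(i). Item (ii) holds because $\E e^{\bar s(Z\wedge d)}=1+\bar s\int_0^de^{\bar sz}\bar F(z)dz$. Moreover, $\kappa_d(R)-\rho\sim\frac12\lambda R^2(1+\theta)\bar F(d^*)(d-d^*)^2$.

In both cases $\Delta_b\sim(\kappa_b(R)-\rho)/\kappa'_{b^*}(R)$, which gives $h$.

{\bf Step 2: the value of $\beta$.} Let $c(b^*)>0$. Write $r=r_{b^*}$, $\kappa=\kappa_{b^*}$ and $\Lambda=R+\Phi$. A dot denotes the derivative in the contract parameter at the optimum, so $\dot r=Z$ or $\dot r=1_{\{Z>d^*\}}$. The functions $\kappa_b(s)$ and $\kappa_b'(s)$ are jointly $C^1$ near the two roots, and $\dot R_b=0$. Since $\dot\kappa(R)=0$,
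\[
\dot\kappa(s)=\lambda s\,\E[\dot r(e^{sr}-1-\theta)]=\lambda s\,\E[\dot r(e^{sr}-e^{Rr})].
\]
Also $\dot\Phi_b=\dot\kappa(-\Phi)/\kappa'(-\Phi)$. Differentiating \eqref{eq:Cb}, we obtain
\begin{equation}\label{eq:beta}
\beta=\lambda R\left(\frac{\E[\dot r\,re^{Rr}]}{\kappa'(R)}-\frac{\E[\dot r(e^{Rr}-e^{-\Phi r})]}{\Lambda\,|\kappa'(-\Phi)|}\right).
\end{equation}

{\bf Step 3: the sign of $\beta$.} Let $\widetilde\E$ be the expectation under the measure with density proportional to $r^2e^{Rr}$. For $j=0,1$, put $p_j(u):=\int_0^1t^je^{-ut}dt$ and $P_j:=\widetilde\E p_j(\Lambda r)$. Taylor's formula for $\kappa$ and $\kappa'$ at $R$, together with $\kappa(-\Phi)=\kappa(R)$, gives
\[
\kappa'(R)=\lambda\Lambda\,\E[r^2e^{Rr}]\,(P_0-P_1),\qquad |\kappa'(-\Phi)|=\lambda\Lambda\,\E[r^2e^{Rr}]\,P_1 .
\]
For both treaties $\dot r/r$ is nondecreasing in $Z$, while $p_0(\Lambda r)$ is nonincreasing. Chebyshev's association inequality therefore yields
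\[
\beta=\frac R\Lambda\left(\frac{\widetilde\E[\dot r/r]}{P_0-P_1}-\frac{\widetilde\E[(\dot r/r)\,p_0(\Lambda r)]}{P_1}\right)\ge\frac R\Lambda\,\widetilde\E[\dot r/r]\;\frac{P_1(1+P_0)-P_0^2}{P_1(P_0-P_1)} .
\]
From $up_0=1-e^{-u}$ and $up_1=p_0-e^{-u}$ we get
\[
u\big(p_1(1+p_0)-p_0^2\big)=p_0^2-e^{-u}>0,\qquad u>0,
\]
because $p_0(u)>e^{-u/2}$ by Jensen's inequality. So $p_1>p_0^2/(1+p_0)$. As $t\mapsto t^2/(1+t)$ is convex, it follows that $P_1>P_0^2/(1+P_0)$. Hence $\beta>0$.
\end{proof}

\end{document}
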